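\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Two-Thirds Law for the Worst-Case Cost of Estimating Lipschitz Uncertainty in Sampled-Data Safe Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case order of the safety margin that is lost when uncertainty is estimated from state samples instead of being measured. We consider control-affine systems with box input constraints and a known initial state. The drift and the input gain are uncertain, with known bounds and known entrywise Lipschitz constants in time and state. The state is sampled with period $T$ and error $\varepsilon$, both small. The benchmark is any causal controller that is told the current dynamics and leaves a fraction $\kappa\in[0,1/2]$ of the range of each uncertain input unused. Let $\Gamma$ solve $\Gamma^2(\Gamma+\kappa)=T^2+\varepsilon$. We construct a sampled-data controller that stays within $O(\Gamma)$ of the benchmark's trajectory for some admissible plant. This holds on each finite horizon, and for all time if the benchmark tolerates an extra disturbance whose size and rate are of order $\Gamma$. A three-state example shows that no deterministic controller improves this order. Without noise, the worst-case loss is thus of order $T$ for a known gain or fixed positive headroom, and of order $T^{2/3}$ for an uncertain gain without headroom. Finally, if a quadratic program with a smooth barrier function of the state is feasible for the true plant, an optimistic version of it violates the barrier by only $O(T+\sqrt\varepsilon)$, even with no nominal model.
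\end{abstract}

\section{INTRODUCTION}

Control Lyapunov functions (CLFs) and control barrier functions (CBFs) express stability and safety as constraints of a quadratic program (QP) \cite{ames}. These constraints involve the true dynamics. For an additive uncertainty that is Lipschitz in time and state, Zhao, Mao, Tao, Hovakimyan and Wang \cite{zhao} estimated its current value with error $O(T)$, where $T$ is the sampling time, and tightened the constraints accordingly. Their constraints converge pointwise to those of an ideal controller that knows the uncertainty, and their simulations nearly reproduce its behavior. This raises a closed-loop question. Can estimation recover whatever a controller that knows the current uncertainty can guarantee, and how much must be lost for given hardware?

Existing results answer parts of this question. Disturbance observers were combined with CBFs in \cite{das,alan}, for a known input gain. Safe sets that depend on the current uncertainty were computed in \cite{borquez,tonkens}, and their use presupposes accurate estimates. For an unknown gain, Ornik, Israel and Topcu \cite{ornik} used small input perturbations to approximate a myopically optimal control. Capone et al.\ \cite{capone} obtained safety with high probability by optimistic exploration, for time-invariant dynamics in a reproducing kernel Hilbert space and a strictly feasible barrier condition. Mesbah and Verginis \cite{mesbah} assume only Lipschitz and magnitude bounds, but need the barrier condition to be feasible against a whole learned differential inclusion. Ho et al.\ \cite{ho} bounded the number of mistakes of a controller that follows data-consistent models of a fixed unknown parameter. The closest work is in differential games. Kryazhimskii \cite{kry} and Serkov \cite{serkov} showed that feedback with memory attains, in the limit, the value of a controller that observes the disturbance, when disturbances lie in an $L_p$-compact set. Those limit theorems concern a finite horizon and exact state histories, and state no rate.

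We give a sharp answer for control-affine systems with box input constraints, a known initial state, and bounded, entrywise Lipschitz uncertainty in both drift and gain. Let $\varepsilon$ bound the measurement error, and let $\kappa\in[0,1/2]$ be the headroom that the ideal controller leaves in the inputs of uncertain gain. For small $T$ and $\varepsilon$, the worst-case loss has the order of the positive root $\Gamma$ of
\begin{equation}\label{eq:law}
\Gamma^2(\Gamma+\kappa)=\nu^2,\qquad \nu\triangleq\sqrt{T^2+\varepsilon}.
\end{equation}
This root is within a factor $\sqrt2$ of $\min\{\nu^{2/3},\nu/\sqrt\kappa\}$. Theorem~\ref{thm:upper} emulates any causal ideal controller to accuracy $O(\Gamma)$ on each finite horizon, and for all time if that controller allows for an extra disturbance with size and rate of order $\Gamma$. It requires no barrier function, relative degree, matching condition or knowledge of the control direction. Theorem~\ref{thm:lower} gives a state-constrained example in which every deterministic sampled-data controller loses this order. Hence the rate $O(T)$ extends to closed-loop guarantees for a known gain, but degrades to $T^{2/3}$ in the worst case when an input of uncertain gain may saturate. Theorem~\ref{thm:qp} shows that the barrier constraint of a feasible CLF--CBF QP escapes this degradation.

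The construction builds on control with a guide \cite{ks}, test controls \cite{serkov,ornik} and Lipschitz extension \cite{mcshane}. The conflict between probing and control goes back to Feldbaum \cite{feldbaum}, and the scale $T+\sqrt\varepsilon$ is familiar from numerical differentiation \cite{levant,seeber}. To our knowledge, the law \eqref{eq:law} is new, as an upper bound and as a lower bound.

Notations: $|\cdot|$ is the Euclidean norm, $B$ is its unit ball, and $\norm{\cdot}$ is the largest absolute entry of a vector or matrix. Inequalities, maxima and minima of matrices are entrywise. We write $\bar u=[1\ \ u^\top]^\top$ and $[a]_+=\max\{a,0\}$. The function $\sat$ clips a number to $[-5,5]$.

\section{Preliminaries}

We study the system
\begin{equation}\label{eq:plant}
\dot x=\big(G(x)+D(t,x)\big)\bar u,\qquad x(0)=x_0,\qquad u\in U=\prod_{j=1}^m[c_j-r_j,c_j+r_j],
\end{equation}
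where $x\in\R^n$, $r_j>0$, and $x_0$ is known. The matrix $G=[f\ \ g]$ is a known nominal model and may be zero. Columns are numbered $0,\dots,m$. Column $0$ of $D$ is an additive uncertainty, and its other columns perturb the input gain.

\begin{assumption}\label{as:class}
The function $G$ is bounded and Lipschitz. The uncertainty belongs to the class $\cD$ of all functions on $[0,\infty)\times\R^n$ such that $\underline D\le D\le\overline D$ and
\begin{equation}\label{eq:lip}
|D_{ij}(t,x)-D_{ij}(t',x')|\le l^t_{ij}|t-t'|+l^x_{ij}|x-x'|.
\end{equation}
The matrices $l^t,l^x\ge0$ are known. The functions $\underline D\le\overline D$ are known, are bounded, and satisfy \eqref{eq:lip}. Their columns $q+1,\dots,m$ vanish, where $0\le q\le m$.
\end{assumption}

Thus only the first $q$ inputs have uncertain gain. The constants $C$ and those implied by $O(\cdot)$ depend only on $n$, $U$, and the bounds and Lipschitz constants in the stated assumptions. In particular, $\dot x=O(1)$, and $G+D$ is $O(1)$-Lipschitz in time along any trajectory.

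\begin{remark}
The setting of \cite{zhao} has $q=0$ and Euclidean bounds on a compact set. These imply \eqref{eq:lip} with the same constants, after extension to $\R^n$. The entrywise class is larger than the Euclidean one, and the benchmark below must be defined on all of it.
\end{remark}

\subsection{Sampled and Informed Controllers}

\begin{defn}
A \emph{sampled controller} holds on $[iT,(i+1)T)$ an input in $U$ that is a deterministic function of the measurements $y(0),\dots,y(iT)$. The measurement errors are arbitrary, subject to $\norm{y(iT)-x(iT)}\le\varepsilon$.
\end{defn}

The benchmark may keep two kinds of reserve. For $\kappa\in[0,1/2]$, let $U_\kappa$ be $U$ with $r_j$ replaced by $(1-\kappa)r_j$ for $j\le q$. For $\gamma\ge0$, let $\cD_\gamma$ consist of all functions
\[
P(t,x)=D(t,x)+[\,\omega(t)\ \ 0\,],\qquad D\in\cD,\quad \norm{\omega}\le\gamma,\quad\norm{\dot\omega}\le\gamma,
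\]
with $\omega$ Lipschitz. This enlarges the assumed size and rate of the additive uncertainty by $\gamma$. Note that $\cD_0=\cD$, and that $U_\kappa=U$ if $\kappa=0$ or $q=0$.

\begin{defn}\label{def:informed}
An \emph{informed controller with reserves $(\gamma,\kappa)$} assigns to each $P\in\cD_\gamma$ a measurable input $\Pi[P]:[0,\infty)\to U_\kappa$. Let $x_P$ solve \eqref{eq:plant} with uncertainty $P$ and this input. The assignment must be causal: if $P'(t',x_P(t'))=P(t',x_P(t'))$ for all $t'\le t$, then $\Pi[P']=\Pi[P]$ almost everywhere on $[0,t]$.
\end{defn}

In that case $x_{P'}=x_P$ on $[0,t]$, by uniqueness of solutions. Definition~\ref{def:informed} covers every well-posed continuous-time feedback that uses the exact state and the exact drift and gain along the trajectory so far. Such a feedback may plan ahead or learn from its history. It is not told the uncertainty at future times or unvisited states.

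\subsection{The Ideal QP}

Given a barrier function $h$, a Lyapunov function $V$ and a matrix $M$, consider
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{u\in U,\ \delta\in\R}\quad&\tfrac12u^\top H(x)u+\lambda\delta^2\\
\text{s.t.}\quad&V_x(x)(G(x)+M)\bar u+\alpha(V(x))\le\delta,\\
&h_x(x)(G(x)+M)\bar u+\beta h(x)\ge0,
\end{aligned}
\end{equation}
where $H(x)$ is positive definite and $\lambda,\beta>0$ are constants. The \emph{ideal QP} at $(t,x)$ is \eqref{eq:qp} with $M=D(t,x)$. The next assumption is used only in Section~\ref{sec:opt}.

\begin{assumption}\label{as:qp}
The gradients $h_x$ and $V_x$ are bounded and Lipschitz, $\alpha$ is Lipschitz, and $h(x_0)\ge0$. For the true $D$, the ideal QP is feasible at every $(t,x)$ with $h(x)\ge-1$.
\end{assumption}

\section{Recovering Informed Control from Samples}

We first estimate $D$ with probes that displace the mean input very little. We then turn the estimates into one admissible model, on which the informed controller is simulated. The last subsection treats the QP by a different method. Throughout, $\Gamma\le1/2$, so that $T\le\nu\le\Gamma$.

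\subsection{Estimation by Small Probes}

Set
\[
s=T\lceil\nu/T\rceil,\qquad N=\max\{q+1,\lceil(\Gamma+\kappa)^{-1/2}\rceil\},\qquad\tau=Ns,\qquad t_k=k\tau.
\]
Since $\nu\le s\le2\nu$ and $\Gamma+\kappa\le1$, equation \eqref{eq:law} gives
\begin{equation}\label{eq:scales}
\varepsilon\le s^2\le s\le\tau\le2(m+1)\Gamma,\qquad N^{-2}\le\Gamma+\kappa.
\end{equation}
\emph{Block} $k$ is the interval $[t_k,t_{k+1}]$. It consists of $N$ \emph{slots} of length $s$, numbered from $0$.

Suppose a target input $v_k\in U_\kappa$ is given for the block. For $1\le j\le q$, choose $\sigma_j\in\{-1,1\}$ with $\sigma_j(c_j-v_{k,j})\ge0$, and let $\pi_j$ be $\sigma_jr_j$ times the $j$th unit vector. Define
\begin{equation}\label{eq:probe}
u^0=v_k-\min\{\kappa,N^{-2}\}\sum_{j=1}^q\pi_j,\qquad u^j=u^0+\frac{\pi_j}{N}\quad(1\le j\le q).
\end{equation}
Apply $u^j$ in slot $j$ for $0\le j\le q$, and $u^0$ in the remaining slots. For $0\le j\le q$, compute
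\[
\psi_j=\frac{y(t_k+(j+1)s)-y(t_k+js)}{s}-G(y(t_k))\bar u^j.
\]
The estimate $M_k$ has $j$th column $N(\psi_j-\psi_0)/(\sigma_jr_j)$ for $1\le j\le q$, and zero columns for $j>q$. Its column $0$ is determined by $M_k\bar u^0=\psi_0$. It is available at time $t_{k+1}$.

\begin{lemma}\label{lem:probe}
Under Assumption~\ref{as:class}, the inputs \eqref{eq:probe} lie in $U$, their mean over the block is $v_k+O(\Gamma)$, and $M_k=D(t_k,x(t_k))+O(\Gamma)$.
\end{lemma}

\begin{proof}
For $j\le q$, coordinate $j$ of $u^0$ differs from that of $v_k$ by at most $\kappa r_j$. Coordinate $j$ of $u^j$ is obtained from that of $v_k$ by a step of length at most $r_j$ in the direction of the center. Hence all inputs lie in $U$. Their mean is $v_k+[N^{-2}-\kappa]_+\sum_j\pi_j$, which is $v_k+O(\Gamma)$ by \eqref{eq:scales}.

During the first $q+1$ slots, $G+D$ changes by $O(s)$ along the trajectory. Measurement errors contribute $O(\varepsilon/s+\varepsilon)=O(s)$ to $\psi_j$. Thus $\psi_j=D(t_k,x(t_k))\bar u^j+O(s)$. Columns $1,\dots,q$ of $M_k$ therefore have error $O(Ns)=O(\Gamma)$, and the same bound follows for column $0$.
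\end{proof}

\subsection{From Estimates to an Admissible Model}

The estimates need not satisfy \eqref{eq:lip}, so they cannot be passed to $\Pi$ directly. They must be corrected causally, without enlarging the Lipschitz constants and without accumulating error.

For $D'\in\cD$ and a set $Z\subset[0,\infty)\times\R^n$, define
\begin{align*}
L(t,x)&=\max\Big\{\underline D(t,x),\ \sup_{(t',x')\in Z}\big(D'(t',x')-l^t|t-t'|-l^x|x-x'|\big)\Big\},\\
R(t,x)&=\min\Big\{\overline D(t,x),\ \inf_{(t',x')\in Z}\big(D'(t',x')+l^t|t-t'|+l^x|x-x'|\big)\Big\}.
\end{align*}
For empty $Z$, these are $\underline D$ and $\overline D$. For a constant matrix $M$, let $\Clip(M;D',Z)=\max\{L,\min\{M,R\}\}$.

\begin{lemma}\label{lem:clip}
The functions $L$ and $D''=\Clip(M;D',Z)$ belong to $\cD$ and equal $D'$ on $Z$. If $D\in\cD$, $E\ge0$ and $\norm{D'-D}\le E$ on $Z$, then at every $(t,x)$,
\[
\norm{D''(t,x)-D(t,x)}\le\max\{E,\norm{M-D(t,x)}\}.
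\]
\end{lemma}

\begin{proof}
Since $D'\in\cD$, we have $\underline D\le L\le D'\le R\le\overline D$, with $L=R=D'$ on $Z$. Suprema and infima preserve \eqref{eq:lip}, which proves the first claim. Applying \eqref{eq:lip} to $D$ gives $L\le D+E$ and $R\ge D-E$ in every entry. The second claim follows from $\min\{M,R\}\le D''\le\max\{L,M\}$.
\end{proof}

\subsection{The Emulation Theorem}

Fix an informed controller $\Pi$ and a gain $K\ge0$. The sampled controller simulates a trajectory $z$, called the guide. Write $Z_k=\{(t,z(t)):0\le t\le t_k\}$.

On block $0$, apply \eqref{eq:probe} with $v_0$ equal to the center of $U$. At time $t_1$, set
\[
P_0=\hat D_0=\max\{\underline D,\min\{M_0,\overline D\}\},
\]
and define $z=x_{P_0}$ and $\omega=0$ on $[0,t_1]$. Then, at each $t_k$ with $k\ge1$, perform the following steps.
\begin{enumerate}
\item Set $\hat D_k=\Clip(M_{k-1};\hat D_{k-1},Z_k)$.
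\item Extend $\omega$ continuously over block $k$ by
\begin{equation}\label{eq:omega}
\dot\omega=K^2\big(y(t_k)-z(t_k)\big)-2K\omega.
\end{equation}
\item Set $P_k(t,x)=\hat D_k(t,x)+[\,\omega(\min\{t,t_{k+1}\})\ \ 0\,]$, and let $z=x_{P_k}$ on block $k$.
\item Let $v_k\in U_\kappa$ be the mean of $\Pi[P_k]$ over block $k$, and apply \eqref{eq:probe}.
\end{enumerate}
These steps use only measurements taken up to $t_k$. Since $P_k=P_{k-1}$ on $Z_k$, causality gives $x_{P_k}=z$ on $[0,t_k]$, so step 3 continues the existing guide. Step 3 requires $P_k\in\cD_\gamma$, which the proof below verifies. On measurement sequences that no admissible plant can produce, the input is arbitrary.

The main result can now be stated.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:class}, there is a constant $C\ge2$ with the following property. Let $\Pi$ be an informed controller with reserves $(\gamma,\kappa)$, let $\Gamma$ solve \eqref{eq:law}, and suppose $C\Gamma\le1$. Then there is a sampled controller such that, for every $D\in\cD$ and all measurement errors, some $P\in\cD_\gamma$ satisfies, for all $t\ge0$,
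\begin{equation}\label{eq:main}
\norm{x(t)-x_P(t)}+\norm{D(t,x(t))-P(t,x_P(t))}\le
\begin{cases}
C\Gamma,&\text{if }\gamma\ge C\Gamma,\\
Ce^{Ct}\Gamma,&\text{if }0\le\gamma<C\Gamma.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $e_k=x(t_k)-z(t_k)$ and $E_k=\max_{j\le k}\norm{e_j}$. We first derive two estimates that hold whenever the construction is valid through block $k$ and $\norm{\omega}\le1$ there. Both $x$ and $z$ then have speed $O(1)$, so the constants in these estimates do not depend on $K$.

\emph{Model error.} The model on block $j$ is built from $M_{j'}$, where $j'=\max\{j-1,0\}$. For $t$ in this block, $|t-t_{j'}|\le2\tau$ and $z(t)-x(t_{j'})=O(\norm{e_j}+\Gamma)$. Lemma~\ref{lem:probe} and \eqref{eq:lip} give $M_{j'}-D(t,z(t))=O(\norm{e_j}+\Gamma)$. Induction with Lemma~\ref{lem:clip} yields
\begin{equation}\label{eq:model}
\norm{\hat D_k-D}=O(E_k+\Gamma)\quad\text{on }Z_{k+1}.
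\end{equation}
The constant does not depend on $k$, because Lemma~\ref{lem:clip} bounds each new error by a maximum.

\emph{Error over one block.} Let $k\ge1$. On block $k$, both $G(x(t))+D(t,x(t))$ and $G(z(t))+\hat D_k(t,z(t))$ are within $O(E_k+\Gamma)$ of the constant matrix $G(x(t_k))+D(t_k,x(t_k))$. The mean inputs of the plant and the guide differ by $O(\Gamma)$, by Lemma~\ref{lem:probe}. Integrating the two systems gives
\begin{equation}\label{eq:step}
e_{k+1}=e_k+\tau\xi_k-\int_{t_k}^{t_{k+1}}\omega\,dt,\qquad\norm{\xi_k}\le C_1\min\{1,E_k+\Gamma\}.
\end{equation}
The bound $\norm{\xi_k}\le C_1$ comes from the bounded speeds. For the same reason, and since $e_0=0$, we may choose $C_1\ge1$ so that $\norm{e_1}\le C_1\Gamma$.

\emph{The case $\gamma<C\Gamma$.} Take $K=0$. Then $\omega=0$ and every $P_k$ lies in $\cD$. By \eqref{eq:step},
\[
E_{k+1}+\Gamma\le(1+C_1\tau)(E_k+\Gamma),
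\]
so $E_k\le(C_1+1)e^{C_1t_k}\Gamma$.

\emph{The case $\gamma\ge C\Gamma$.} On block $k\ge1$, define
\[
\xi(t)=\xi_k,\qquad\eta(t)=e_k+\int_{t_k}^t(\xi-\omega)\,dt',\qquad\zeta(t)=y(t_k)-z(t_k)-\eta(t).
\]
By \eqref{eq:step}, $\eta$ is continuous and $\eta(t_k)=e_k$. While $\norm\omega\le1$, we have
\[
\norm\zeta\le\varepsilon+(C_1+1)\tau\le C_2\Gamma,
\]
with a constant $C_2\ge C_1$ that is independent of $K$. Take $K=4C_2$ and require $C\ge2K^2(K+2)$.

The pair $(\eta,\omega)$ satisfies $\dot\eta=\xi-\omega$ and $\dot\omega=K^2(\eta+\zeta)-2K\omega$, with $\omega(t_1)=0$. With $\chi(t)=(1+Kt)e^{-Kt}$, variation of constants gives
\begin{equation}\label{eq:voc}
\eta(t)=\chi(t-t_1)e_1+\int_{t_1}^t\big(\chi(t-t')\xi(t')+\dot\chi(t-t')\zeta(t')\big)\,dt'.
\end{equation}
Here $0\le\chi\le1$, $\int_0^\infty\chi\,dt=2/K$ and $\int_0^\infty|\dot\chi|\,dt=1$.

We show by induction that the construction is valid up to time $t_k$ and that $E_k\le(K+1)\Gamma$. This holds for $k=1$. If it holds for $k$, then $\norm{y(t_j)-z(t_j)}\le(K+2)\Gamma$ for $j\le k$, since $\varepsilon\le\Gamma$. On $[0,t_{k+1}]$, equation \eqref{eq:omega} then gives
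\[
\norm\omega\le\tfrac12K(K+2)\Gamma,\qquad\norm{\dot\omega}\le2K^2(K+2)\Gamma.
\]
Both bounds are at most $C\Gamma\le\min\{\gamma,1\}$. Hence $P_k\in\cD_\gamma$, and the estimates above apply through block $k$. Evaluating \eqref{eq:voc} at $t_{k+1}$ closes the induction:
\[
\norm{e_{k+1}}\le2C_2\Gamma+\frac{2C_2}{K}(K+2)\Gamma=(K+1)\Gamma.
\]

\emph{A single plant for the whole guide.} The lower envelopes $L$ used in step 1 increase with $k$, because earlier values along the guide are never changed. Their pointwise limit $\hat D$ lies in $\cD$ and equals $\hat D_k$ on $Z_{k+1}$ for every $k$. Thus $P=\hat D+[\,\omega\ \ 0\,]$ lies in $\cD_\gamma$ and equals $P_k$ on $Z_{k+1}$. By causality, $x_P=z$.

On block $k$ we have $x-z=e_k+O(\Gamma)$. Combining this with \eqref{eq:lip}, \eqref{eq:model} and the bounds on $E_k$ and $\omega$ proves \eqref{eq:main}, once $C$ is large enough.
\end{proof}

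\begin{remark}
Suppose $\gamma\ge C\Gamma$, and $\Pi$ keeps every plant in $\cD_\gamma$ at distance more than $C\Gamma$ from an unsafe set, in the norm $\norm\cdot$. Then the sampled controller never enters that set, and it respects the input constraints. The unsafe set may have any shape.
\end{remark}

Theorem~\ref{thm:upper} also compares the best achievable guarantees. Let $J$ be a functional of trajectories on $[0,t_f]$ that is $1$-Lipschitz for the norm $\max_t\norm{x(t)}$. An example is the least signed distance to an unsafe set. Let $W$ be the supremum of the worst-case value of $J$ over informed controllers with reserves $(0,0)$. Let $W_{T,\varepsilon}$ be the corresponding supremum over sampled controllers.

\begin{corollary}\label{cor:value}
Under Assumption~\ref{as:class}, there is a constant $C$ such that, for sufficiently small $T$ and $\varepsilon$,
\[
0\le W-W_{T,\varepsilon}\le Ce^{Ct_f}(T^2+\varepsilon)^{1/3}.
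\]
If $q=0$, the exponent $1/3$ can be replaced by $1/2$.
\end{corollary}

\begin{proof}
A sampled controller fed with exact measurements satisfies Definition~\ref{def:informed}, which gives the first inequality. For the second, apply Theorem~\ref{thm:upper} with $\gamma=\kappa=0$. If $q=0$, we may instead take $\kappa=1/2$, and then $\Gamma\le\sqrt2\,\nu$.
\end{proof}

\subsection{An Optimistic QP}\label{sec:opt}

A general informed controller may react to a gain that has no present effect on the state, so its emulation must keep probing. The constraints in \eqref{eq:qp} involve only the present velocity. This permits a better rate with no headroom.

Hold each input $u_k$ on $[ks,(k+1)s)$, and write
\[
y_k=y(ks),\qquad D_k=D(ks,y_k),\qquad\psi_k=\frac{y_{k+1}-y_k}{s}-G(y_k)\bar u_k.
\]
A superscript $i$ denotes a row. As in Lemma~\ref{lem:probe}, Assumption~\ref{as:class} provides known numbers $b_0=O(1)$ and $\Delta=O(s)$ such that
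\[
|D_k^i|\le b_0,\qquad|D^i_{k+1}-D^i_k|\le\Delta,\qquad|D^i_k\bar u_k-\psi^i_k|\le\Delta.
\]
Hence $D_k^i$ always lies in the compact set $S_k^i$ defined by
\[
S_0^i=b_0B,\qquad S^i_{k+1}=b_0B\cap\big(\{\theta\in S_k^i:|\theta\bar u_k-\psi_k^i|\le\Delta\}+\Delta B\big).
\]
The \emph{optimistic program} is \eqref{eq:qp} at $x=y_k$, minimized jointly over $u$, $\delta$ and all matrices $M$ with rows $M^i\in S_k^i$. If it is feasible, it has a minimizer by compactness. Take $(u_k,\delta_k)$ from any minimizer, and let $\delta(t)=\delta_k$ during step $k$.

The chosen matrix can be badly wrong at a single step. The next lemma shows that a large error forces a proportional decrease of a potential. For a compact convex set $Q=-Q\subset\R^p$, define the Kolmogorov widths and their sum by
\[
a_j(Q)=\min_{\dim Y=j}\ \max_{\theta\in Q}\operatorname{dist}(\theta,Y),\qquad\Phi(Q)=\sum_{j=0}^{p-1}a_j(Q),
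\]
where $Y$ ranges over linear subspaces and the distance is Euclidean. Related geometric potentials are used in contextual search \cite{pls,lpls}.

\begin{lemma}\label{lem:width}
Let $Q'\subset Q\subset\R^p$ be nonempty, compact, convex and symmetric about $0$. Then $\Phi(Q')\le\Phi(Q)$, and $\Phi(Q+rB)=\Phi(Q)+pr$ for $r\ge0$. If $|\phi|=1$ and $|\theta\cdot\phi|\le\rho$ on $Q'$, then
\[
\max_{\theta\in Q}\theta\cdot\phi\le(2p)^{p+1}\big(\Phi(Q)-\Phi(Q')+\rho\big).
\]
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:qp}
Under Assumptions~\ref{as:class} and \ref{as:qp}, there is a constant $C$ such that the following statements hold for all measurement errors whenever $C\nu\le1$.
\begin{enumerate}
\item The optimistic program is feasible at every step, and its optimal cost is at most that of the ideal QP at $(ks,y_k)$.
\item For all $t\ge0$,
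\[
h(x(t))\ge e^{-\beta t}h(x_0)-C\nu,\qquad\int_t^{t+1}\big[\dot V+\alpha(V)-\delta\big]_+\,dt'\le C\nu.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The choice $M=D_k$ is allowed, so statement 1 holds at every step with $h(y_k)\ge-1$. For small $\nu$ this includes step $0$. Consider any initial sequence of feasible steps. Let $p=m+1$, and define
\[
Q_0=2b_0B,\qquad Q_k'=\{\theta\in Q_k:|\theta\bar u_k|\le2\Delta\},\qquad Q_{k+1}=2b_0B\cap(Q_k'+2\Delta B).
\]
By induction, $S_k^i-S_k^i\subset Q_k$. Hence the matrix $M$ chosen at step $k$ satisfies
\[
\norm{(M-D_k)\bar u_k}\le w_k\triangleq\max_{\theta\in Q_k}\theta\bar u_k.
\]
We have $1\le|\bar u_k|=O(1)$ and $\Phi(Q_{k+1})\le\Phi(Q_k')+2p\Delta$. Lemma~\ref{lem:width}, with $\phi=\bar u_k/|\bar u_k|$ and $\rho=2\Delta$, gives a constant $C_3$ such that
\[
w_k\le C_3\big(\Phi(Q_k)-\Phi(Q_{k+1})+2(p+1)\Delta\big).
\]
Since $0\le\Phi(Q_k)\le2pb_0$, the sum of $w_k$ over any $j$ consecutive steps is $O(1+js)$. Put $w(t)=w_k+s$ during step $k$. The integral of $w$ over any interval of length at most one is then $O(s)$.

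During step $k$, we have $x(t)=y_k+O(s)$ and $\dot x(t)=(G(y_k)+M)\bar u_k+O(w(t))$. The constraints of \eqref{eq:qp} therefore imply
\[
\dot h+\beta h\ge-O(w(t)),\qquad\dot V+\alpha(V)-\delta\le O(w(t)).
\]
The second inequality gives the integral bound. Integrating the first, and splitting the past into unit intervals, gives
\[
h(x(t))\ge e^{-\beta t}h(x_0)-O(s)\sum_{j\ge0}e^{-\beta j}.
\]
Thus $h(y_{k+1})\ge-O(s)\ge-1$ for small $\nu$, and the next step is feasible. The constants do not depend on the number of steps. Induction and $s\le2\nu$ finish the proof.
\end{proof}

\begin{remark}
For $\varepsilon=0$, the order $T$ in the barrier bound is optimal. Take $\dot x=-\sat(x)-1+bu$ with $|u|\le1$, $x_0=0$, $h=x$, $\beta=1$ and an unknown constant $b=\pm1$. The barrier constraint is feasible for $x\ge-1$. Every sampled controller has $bu(0)\le0$ for one sign of $b$, and then $h(x(T))\le-(1-e^{-T})$.
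\end{remark}

\section{A Matching Lower Bound}

This section shows, on a stylized braking problem, that the order $\Gamma$ in Theorem~\ref{thm:upper} cannot be improved.

\subsection{Braking Problem Setting}

Let $\gamma,\kappa\in[0,1/2]$, and consider
\begin{equation}\label{eq:brake}
\dot x_1=d_1(t)-u_1,\qquad\dot x_2=d_2(t)+\big(b(t)-\sat(x_3)\big)u_1-u_2,\qquad\dot x_3=u_3,
\end{equation}
with $x(0)=0$, $u_1\in[0,2]$ and $|u_2|,|u_3|\le1+\gamma$. The class $\cD$ consists of all triples of $1$-Lipschitz functions with
\[
\kappa+\gamma\le d_1(t)\le1,\qquad|d_2(t)|\le1,\qquad|b(t)|\le\min\{t,3\}.
\]
Assumption~\ref{as:class} holds with $q=1$, and its constants are uniform in $\gamma$ and $\kappa$. The saturation is inactive for $t\le3$.

Here $x_1$ is a speed error, $u_1$ is the brake, and $d_1$ is the required deceleration. The heading error $x_2$ is driven by a crosswind $d_2$, by the steering $u_2$, and by a sideways pull $b$ that acts only during braking. The brake balance $x_3$ can cancel this pull, but it moves at a limited rate. Safety means keeping $x_1$ and $x_2$ small.

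\subsection{The Unavoidable Loss}

\begin{theorem}\label{thm:lower}
For system \eqref{eq:brake}, the following statements hold.
\begin{enumerate}
\item An informed controller with reserves $(\gamma,\kappa)$ keeps $x_1=x_2=0$ for all time and all plants in $\cD_\gamma$.
\item Let $\Gamma\le1/2$ solve \eqref{eq:law}, and let $\gamma\le\Gamma/300$. For every sampled controller, there are a plant in $\cD$ and measurement errors such that
\[
\max_{0\le t\le3}\max\{|x_1(t)|,|x_2(t)|\}>\Gamma/300.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For statement 1, take $u_1=d_1+\omega_1$, $u_2=d_2+\omega_2$ and $u_3=\dot b-\omega_3$. The functions $d_1+\omega_1$, $d_2+\omega_2$, $\omega_3$ and $b$ are entries of $P$, so this rule is causal. Its values lie in $U_\kappa$, because $\kappa\le u_1\le1+\gamma\le2-\kappa$ and $|u_2|,|u_3|\le1+\gamma$. It gives $x_3=b$ and $x_1=x_2=0$.

For statement 2, put $\mu=\Gamma/300$. Suppose that a sampled controller keeps $|x_1|,|x_2|\le\mu$ on $[0,3]$ for all plants and all measurement errors.

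\emph{A window with little braking.} Run the controller with $d_1=\kappa+\gamma$, $d_2=b=0$ and exact measurements. Call its input $u^\circ$. The bound on $x_1$ gives
\[
\int_0^1u_1^\circ\,dt\le\kappa+\gamma+\mu\le\kappa+\Gamma.
\]
Let $\ell=T\lceil\Gamma/T\rceil$. Since $T\le\Gamma$, we have $\Gamma\le\ell\le2\Gamma\le1$. The interval $[0,1]$ contains $\lfloor1/\ell\rfloor\ge1/(4\Gamma)$ windows of the form $[i\ell,(i+1)\ell]$. As $u_1^\circ\ge0$, one of them, say $[t_a,t_b]$, satisfies
\[
\int_{t_a}^{t_b}u_1^\circ\,dt\le4\Gamma(\kappa+\Gamma).
\]

\emph{Two indistinguishable gains.} For $\sigma=\pm1$, let $b^\sigma$ vanish on $[0,t_a]$ and change linearly to $\sigma\Gamma/32$ at $t_b$. By \eqref{eq:law},
\begin{equation}\label{eq:hidden}
\int_0^{t_b}|b^\sigma|u_1^\circ\,dt\le\frac{\Gamma^2(\kappa+\Gamma)}8=\frac{T^2+\varepsilon}8\le\frac{\max\{T^2,\varepsilon\}}4.
\end{equation}
Keep $d_1=\kappa+\gamma$ up to $t_b$. Under the input $u^\circ$, the change in $b$ affects only $x_2$, and we hide it as follows.

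If $\varepsilon\ge T^2$, keep $d_2=0$ up to $t_b$. By \eqref{eq:hidden}, admissible measurement errors cancel the change in $x_2$.

If $\varepsilon<T^2$, use exact measurements. On each sampling interval $I\subset[0,t_b]$, let $d_2$ be the symmetric triangular pulse that vanishes at the endpoints and has integral $-\int_Ib^\sigma u_1^\circ\,dt$. This integral has magnitude at most $T^2/4$, so the pulse has height at most $T/2$ and slope at most one. It is therefore admissible, and it leaves $x_2$ unchanged at the sampling instants.

In both cases, induction over the samples shows that the controller receives the original measurements and applies $u^\circ$ up to $t_b$. Thus $x_3(t_b)$ does not depend on $\sigma$. Choose $\sigma$ with $\sigma x_3(t_b)\le0$. Then $\sigma(b-x_3)\ge\Gamma/32$ at $t_b$, and $d_2(t_b)=0$.

\emph{Hard braking.} After $t_b$, let $\sigma b$ increase with slope one for two time units and then stay constant. Let $d_1$ and $\sigma d_2$ increase with slope one until they reach $1$, and then stay there. This plant belongs to $\cD$. Since $|\dot x_3|\le1+\gamma$, on $I^*=[t_b+1,t_b+2]\subset[0,3]$ we have
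\[
d_1=\sigma d_2=1,\qquad\sigma(b-x_3)\ge\Gamma/32-2\gamma>0.
\]
The bound on $x_1$ forces $\int_{I^*}u_1\,dt\ge1-2\mu\ge1/2$. The bound on $x_2$ now gives
\[
2\mu\ge\sigma\int_{I^*}\dot x_2\,dt\ge1+\frac12\Big(\frac\Gamma{32}-2\gamma\Big)-(1+\gamma)=\frac\Gamma{64}-2\gamma.
\]
Hence $\Gamma/64\le4\mu=\Gamma/75$, a contradiction.
\end{proof}

For $\gamma=\kappa=0$, system \eqref{eq:brake} is one fixed system, independent of $T$ and $\varepsilon$. With $J=-\max_{t\le3}\max\{|x_1|,|x_2|\}$, Corollary~\ref{cor:value} and Theorem~\ref{thm:lower} give, for small $T$ and $\varepsilon$,
\[
\tfrac1{300}(T^2+\varepsilon)^{1/3}\le W-W_{T,\varepsilon}\le C(T^2+\varepsilon)^{1/3}.
\]

\begin{remark}
The exponent $1/2$ for a known gain is also sharp. Take $\dot x_1=d(t)-\sat(x_2)$ and $\dot x_2=u$, with $x(0)=0$, $|u|\le1$, and $1$-Lipschitz $d$ satisfying $|d(t)|\le\min\{t,3\}$. The informed input $u=\dot d$ keeps $x_1=0$. Let $t_b=\max\{T,\sqrt\varepsilon\}\le1$. For $d=\pm\min\{t,3\}$, all measurements before $t_b$ can be made equal to those for $d=0$, so $x_2(t_b)$ is the same for both signs. For one sign, $\pm(d-x_2)\ge t_b$ throughout $[t_b,t_b+1]$. Hence $\max_{t\le2}|x_1(t)|\ge t_b/2$.
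\end{remark}

\section{CONCLUSIONS}

For control-affine systems with bounded, entrywise Lipschitz uncertainty, a sampled-data controller recovers the guarantees of any causal informed controller up to $O(\Gamma)$, where $\Gamma^2(\Gamma+\kappa)=T^2+\varepsilon$. The bound holds on finite horizons, and for all time given a disturbance reserve of the same order. This order is optimal in the worst case among deterministic controllers. The reason is that knowing a drifting gain to accuracy $\Gamma$ near saturation displaces the mean input by about $(T^2+\varepsilon)/\Gamma^2$, which must be absorbed by input headroom or by safety margin. The barrier constraint of a feasible CLF--CBF QP can nevertheless be met up to $O(T+\sqrt\varepsilon)$. We have not optimized the constants or the computation: the emulator stores the guide's history, and the optimistic program is bilinear.

\section*{APPENDIX}

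\noindent\emph{Proof of Lemma~\ref{lem:width}:}
Each $a_j$ is monotone under inclusion. For a proper subspace $Y$, adding $rB$ to $Q$ increases the largest distance from $Y$ by exactly $r$. Hence $a_j(Q+rB)=a_j(Q)+r$ for $j<p$, which proves the first two claims.

We use two classical facts about a convex body $A=-A\subset\R^p$; see \cite{ball}. Brunn's theorem states that, among parallel hyperplane sections of $A$, the central one has the largest volume. John's theorem provides a centered ellipsoid $\mathcal E$ with $\mathcal E\subset A\subset\sqrt p\,\mathcal E$. The widths of an ellipsoid are its semiaxes, so
\begin{equation}\label{eq:john}
p^{-p/2}\prod_{j=0}^{p-1}a_j(A)\le\frac{\vol A}{\vol B}\le p^{p/2}\prod_{j=0}^{p-1}a_j(A).
\end{equation}

Let $w=\max_{\theta\in Q}\theta\cdot\phi$ and $r=w/(2p)^{p+1}$. If $r\le\rho$, the claim follows from monotonicity. Otherwise, put $A=Q+rB$ and $A'=Q'+rB$, and let $\Sigma$ be the $(p-1)$-dimensional volume of $A\cap\phi^\perp$.

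The body $A'$ lies in $A\cap\{|\theta\cdot\phi|\le2r\}$, so Brunn's theorem gives $\vol A'\le4r\Sigma$. The body $A$ contains two opposite cones of height $w$ over $A\cap\phi^\perp$, so $\vol A\ge2w\Sigma/p$. Hence $\vol A/\vol A'\ge w/(2pr)=(2p)^p$. By \eqref{eq:john},
\[
\prod_{j=0}^{p-1}\frac{a_j(Q)+r}{a_j(Q')+r}\ge2^p.
\]
Some factor is at least $2$, and for that index $a_j(Q)-a_j(Q')\ge r$. The other differences are nonnegative. Therefore $\Phi(Q)-\Phi(Q')\ge r=w/(2p)^{p+1}$. \qed

\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol.~62, pp.~3861--3876, 2017.
\bibitem{zhao} P. Zhao, Y. Mao, C. Tao, N. Hovakimyan, and X. Wang, ``Adaptive robust quadratic programs using control Lyapunov and barrier functions,'' arXiv:2010.04699, 2020.
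\bibitem{das} E. Da\c{s} and R. M. Murray, ``Robust safe control synthesis with disturbance observer-based control barrier functions,'' arXiv:2201.05758, 2022.
\bibitem{alan} A. Alan, T. G. Molnar, E. Da\c{s}, A. D. Ames, and G. Orosz, ``Disturbance observers for robust safety-critical control with control barrier functions,'' arXiv:2209.08123, 2022.
\bibitem{borquez} J. Borquez, K. Nakamura, and S. Bansal, ``Parameter-conditioned reachable sets for updating safety assurances online,'' in \emph{Proc. IEEE ICRA}, 2023.
\bibitem{tonkens} S. Tonkens, N. U. Shinde, A. Begzadi\'c, M. C. Yip, J. Cort\'es, and S. L. Herbert, ``From space to time: Enabling adaptive safety with learned value functions via disturbance recasting,'' arXiv:2509.19597, 2025.
\bibitem{ornik} M. Ornik, A. Israel, and U. Topcu, ``Control-oriented learning on the fly,'' arXiv:1709.04889, 2017.
\bibitem{capone} A. Capone, R. Cosner, A. Ames, and S. Hirche, ``Learning safe control via on-the-fly bandit exploration,'' in \emph{Proc. ICML}, 2025, arXiv:2506.10279.
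\bibitem{mesbah} A. Mesbah and C. K. Verginis, ``Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning,'' arXiv:2612.28358, 2026.
\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021, arXiv:2103.11055.
\bibitem{kry} A. V. Kryazhimskii, ``The problem of optimization of the ensured result: Unimprovability of full-memory strategies,'' in \emph{Constantin Carath\'eodory: An International Tribute}. World Scientific, 1991, pp.~636--675.
\bibitem{serkov} D. A. Serkov, ``Guaranteed control design under $L_p$-compact constraints on the disturbance,'' arXiv:1408.6372, 2014.
\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
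\bibitem{feldbaum} A. A. Feldbaum, ``Dual control theory, I,'' \emph{Automation and Remote Control}, vol.~21, 1960.
\bibitem{levant} A. Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol.~34, pp.~379--384, 1998.
\bibitem{seeber} R. Seeber and H. Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' arXiv:2111.12638, 2021.
\bibitem{pls} R. Paes Leme and J. Schneider, ``Contextual search via intrinsic volumes,'' in \emph{Proc. IEEE FOCS}, 2018.
\bibitem{lpls} A. Liu, R. Paes Leme, and J. Schneider, ``Optimal contextual pricing and extensions,'' in \emph{Proc. ACM-SIAM SODA}, 2021.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997, pp.~1--58.
\end{thebibliography}

\end{document}
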